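# Private Online Task Assignment without Locating the Users: A Partition-Based Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spatial crowdsourcing server must know which worker is near a task, but not where either of them is. We ask how much this difference is worth. Consider equally many workers and tasks, at most $k$ of each, in an $N$-point metric space. Tasks arrive in random order, and every location is $\epsilon$-Geo-Indistinguishable to the server. We compare the expected total distance with OPT plus $1/\epsilon$ per task, and study the best ratio achievable for all $\epsilon$. We prove that it lies between $\Omega(\zeta)$ and $O(\zeta\log k)$, where $\zeta$ is the spreading constant of the space, a parameter from the theory of metric embeddings. The upper bound uses one message per user and an exponential-time server. The lower bound holds even for interactive protocols, and some spaces also force the factor $\log k$. On planar road networks the ratio is therefore $O(\log k)$ for every $N$, although locating one user can require error $\Omega(\log N/\epsilon)$. Published randomness is essential: with one independently generated message per user, the ratio is $\Omega(\sqrt{\log N})$ already on a star.**

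## I. Introduction

Ride-hailing and delivery platforms assign tasks to workers on arrival and try to keep the travel distance small. If the platform is not trusted, users can randomize their reports so that nearby locations are hard to tell apart. This guarantee is Geo-Indistinguishability (Geo-I) [1].

Tao et al. [2] formulated this setting as Privacy-preserving Online Minimum Bipartite Matching. Their server publishes a random tree on $N$ predefined points, each user reports a noisy leaf, and the server matches greedily. They state a competitive ratio of $O(\epsilon^{-4}\log N\log^2 k)$, with privacy measured in the tree metric. A simple baseline protects the original metric instead: report a point by the exponential mechanism [3] and run Raghvendra's algorithm [4]. With $k$ workers and $k$ tasks in random order, this costs $O(\log k)(\mathrm{OPT}+k\log N/\epsilon)$.

Both methods report a location, and both pay a factor $\log N$. For locating a user this is unavoidable. Among $N$ points at mutual distance 1, an $\epsilon$-Geo-I report identifies a uniformly random point with probability at most $e^\epsilon/N$. Publishing randomness cannot help, because the user could have generated it herself. The design in [2] thus suggests a question. *Must the server be able to locate its users in order to match them, and if not, what does a published random structure buy?*

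In this paper we answer the question for every finite metric space, up to a factor $O(\log k)$. A random tree has small cells, which is what locates a user. Matching only requires that each fixed distant pair is likely to be separated. The spreading constant $\zeta$ measures how well a space can be partitioned under this weaker requirement.

We make three contributions. Ratios are taken against $\mathrm{OPT}+k/\epsilon$, in random order, for equally many workers and tasks, and at the worst budget $\epsilon$ (Definition 4).

- We give a mechanism that is $\epsilon$-Geo-I in the original metric and has ratio $O(\zeta\log k)$, with an exponential-time server (Theorem 3). Here $\zeta=O(1)$ for planar graphs, $\zeta=O(\sqrt{\log N})$ for subsets of $\ell_1$ or $\ell_2$, and $\zeta=O(\log N)$ always. The baseline bound is $O(\log N\log k)$. With $n\ge k$ workers, a polynomial-time assignment rule costs $O(\zeta\log k)(\mathrm{OPT}+k\log n/\epsilon)$ (Theorem 2).
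- We turn every private protocol, even an interactive one, into a random partition. This gives ratio $\Omega(\zeta)$ in every space, already for two tasks (Theorem 4). For every order of magnitude of $\zeta$, some space has ratio $\Omega(\zeta\log k)$ (Theorem 5).
- We show that one-message protocols without published randomness have ratio $\Omega(\sqrt{\log N})$ on a star, where $\zeta=1$ (Theorem 6).

Sec. II fixes the model, Sec. III gives the protocol, and Sec. IV proves the lower bounds. Sec. V discusses earlier work and Sec. VI concludes.

## II. Problem Definition

### A. Interaction Model

**Definition 1** (Instance). *Let $\mathcal X=(V,d)$ be a public metric space with $N\ge2$ points. An instance has a set $W$ of $n$ workers and $k\le n$ tasks, each located at a point of $V$. Locations may coincide. Tasks arrive in uniformly random order, and each must be assigned a free worker on arrival.*

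We use the same symbol for a user and its location. ALG is the total distance of the assignment, and OPT is the offline minimum. The server knows $n$.

**Definition 2** (Protocol). *The server may publish random data and exchange finitely many messages with the users. A user's message depends only on its location, its private coins and the earlier communication. The transcript $\tau$ consists of everything the server sees, including its own coins and the final matching.*

### B. Evaluation Criteria

**Definition 3** (Geo-I [1]). *A protocol is $\epsilon$-Geo-I if moving one user from $x$ to $y$ changes the probability of any set of transcripts by a factor of at most $e^{\epsilon d(x,y)}$.*

Index tasks by arrival position, and let $\mu$ be the law of $\tau$ when all users are at a fixed point $o$. Given the earlier communication, each message depends only on its sender's location. Hence on input $(x_u)$ the transcript has density

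$$\prod_u a_u(\tau,x_u)\tag{1}$$

with respect to $\mu$, where $a_u(\tau,o)=1$. By Geo-I, each $\ln a_u(\tau,\cdot)$ is $\epsilon$-Lipschitz for almost every $\tau$.

A purely multiplicative guarantee is impossible. Put one worker and one task at each of two points. Then $\mathrm{OPT}=0$, but Geo-I forces the wrong matching to have positive probability. We therefore allow $1/\epsilon$ per task.

**Definition 4** (Competitive Ratio). *For $k\ge2$, $\mathrm{CR}(\mathcal X,k)$ is the infimum of all $R$ with the following property. For every $\epsilon>0$ and $k'\le k$, some $\epsilon$-Geo-I protocol satisfies*

$$\mathbb E[\mathrm{ALG}]\le R\,(\mathrm{OPT}+k'/\epsilon)$$

*on all instances with $k'$ workers and $k'$ tasks.*

If all worker–task distances are at least 1, this gives the multiplicative ratio $R(1+1/\epsilon)$.

### C. The Spreading Constant

Let $B(x,r)$ be the closed ball, and let $P(x)$ be the cell containing $x$ in a partition $P$.

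**Definition 5** (Spreading). *A random partition $P$ of $V$ is $(r,\Delta)$-spreading if*

1. *$\Pr[B(x,r)\subseteq P(x)]\ge3/4$ for every $x$;*
2. *$\Pr[P(x)\ne P(y)]\ge3/4$ whenever $d(x,y)\ge\Delta$.*

*A number $\zeta$ is admissible if an $(r,\zeta r)$-spreading partition exists for every $r>0$. The spreading constant $\zeta(\mathcal X)$ is the infimum of the admissible numbers.*

Taking $r=d(x,y)$ shows that $\zeta(\mathcal X)\ge1$. Up to constant factors, this is the spreading parameter of random zero sets, at constant success probability, of Arora, Lee and Naor [5].

## III. A Partition-Based Solution

Throughout this section, $n\ge k\ge2$ and $\zeta\le2\zeta(\mathcal X)$ is admissible. All norms are maximum norms.

### A. Overview

The protocol has four steps.

- The server publishes $O(\log n)$ random Lipschitz functions, called *markers*, for each distance scale.
- Each user evaluates the markers at its location and reports the values with noise.
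- The server builds a metric on the workers and represents each task by a nearby worker.
- The server matches online in that metric. When $n=k$, it periodically corrects the errors that noise has caused so far.

### B. Construction of Markers

To draw a *marker of radius $r$*, draw an $(r,\zeta r)$-spreading partition and color each cell black or white by a fair coin, as in Rao [6]. Let $Z$ be the union of the black cells, and set

$$\varphi(x)=\min\{r,d(x,Z)\},\qquad d(x,\emptyset)=\infty.$$

**Lemma 1.** *The marker is 1-Lipschitz. If $d(x,y)\ge\zeta r$, then $\Pr[\varphi(x)-\varphi(y)=r]\ge1/8$.*

*Proof.* A truncated distance to a set is 1-Lipschitz. With probability at least $1/2$, the cell of $x$ contains $B(x,r)$ and excludes $y$. With a further probability $1/4$, that cell is white and the cell of $y$ is black. □

Set

$$q=\lceil16\ln(2n)\rceil,\qquad r_j=2^j\cdot\frac{512q}{\epsilon},\qquad \epsilon_j=\frac{\epsilon}{8}\,2^{-j/2}.$$

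Let $D\ge0$ be the least integer with $r_D\ge\operatorname{diam}V$. For each level $j=0,\dots,D$, the server draws $q$ markers of radius $r_j$, all independently, and publishes their sets $Z$. Let $\Phi_j(x)\in\mathbb R^q$ list their values, and let $\Phi=(\Phi_0,\dots,\Phi_D)$.

**Example 1.** *Let $V$ be the leaves of a star, at mutual distance 1. Use singleton cells for $r<1$ and a single cell for $r\ge1$. Then $\zeta(\mathcal X)=1$. For $r_j<1$, the vector $\Phi_j(x)/r_j$ is a random $q$-bit hash of $x$. It distinguishes the locations in an instance with high probability, but for large $N$ it does not identify them.*

### C. Privacy Mechanism on Markers

**The Mechanism.** A *report* from $x$ is $\Phi(x)+\xi$. The blocks $\xi_j\in\mathbb R^q$ are independent, with densities proportional to $e^{-\epsilon_j\|\xi_j\|}$, as in Hardt and Talwar [7]. A task $t$ sends one report, and a worker $w$ sends two independent reports in one message:

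$$z_t=\Phi(t)+\xi^t,\qquad y_w=\Phi(w)+\xi^w,\qquad \hat y_w=\Phi(w)+\hat\xi^w.$$

**Theorem 1.** *The mechanism is $\epsilon$-Geo-I in the metric $d$, whichever sets $Z$ the server publishes.*

*Proof.* Every $\Phi_j$ is 1-Lipschitz. Moving from $x$ to $y$ therefore changes the log-density of one report by at most $\sum_j\epsilon_jd(x,y)\le\epsilon d(x,y)/2$. No user sends more than two reports. □

Let $\Xi$ be the maximum of $(\|\xi_j\|-r_j/16)_+$ over all levels and all noise vectors drawn. Put $s=r_0+4\Xi$.

**Lemma 2.** *$\mathbb E[s^2]=O(r_0^2)$.*

*Proof.* The norm $\|\xi_j\|$ is Gamma distributed with shape $q$ and rate $\epsilon_j$, so $\mathbb E e^{\epsilon_j\|\xi_j\|/2}=2^q$. Since $\epsilon_jr_j/32=2q\,2^{j/2}$, Markov's inequality gives, for $a\ge0$,

$$\Pr[\|\xi_j\|>r_j/16+a]\le e^{-q2^{j/2}}e^{-\epsilon_ja/2}.$$

There are at most $3n$ noise vectors. Integrating the tails yields

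$$\mathbb E[\Xi^2]\le3n\sum_j 8\epsilon_j^{-2}e^{-q2^{j/2}}=O(\epsilon^{-2}).\qquad\square$$

**Complexity Analysis.** A report has $O(\log n\cdot\log(2+\epsilon\operatorname{diam}V))$ coordinates, regardless of $N$.

### D. Recovering Distances from Reports

The server ignores differences that noise can explain. For a report $z$ and workers $u,v,w$, define

$$\operatorname{gap}(z,w)=\max_j\big(\|z_j-y_{w,j}\|-r_j/8\big)_+,$$

$$\ell(u,v)=r_0+\max_j\big(\|y_{u,j}-y_{v,j}\|-r_j/4\big)_+.$$

Let $\delta$ be the shortest-path metric of the complete graph on $W$ with edge lengths $\ell$. The triangle inequality at each level gives

$$\delta(u,v)\le r_0+\operatorname{gap}(z,u)+\operatorname{gap}(z,v)\tag{2}$$

for every $z$. For every $x\in V$ and every drawn noise vector $\xi$, it also gives

$$\operatorname{gap}(\Phi(x)+\xi,w)\le d(x,w)+2\Xi.\tag{3}$$

The *proxy* $p(t)$ of a task is a worker, free or not, that minimizes $\operatorname{gap}(z_t,\cdot)$. By (2) and (3),

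$$\delta(p(t),w)\le2d(t,w)+s\qquad\text{for all }w\in W.\tag{4}$$

Conversely, $\delta$ controls the true distances.

**Lemma 3.** *There is a random variable $\Lambda$, independent of the noise, with $\mathbb E\Lambda\le3$ such that all workers $u,v$ satisfy*

$$d(u,v)\le\kappa\,\delta(u,v),\qquad \kappa=2\zeta\Lambda s/r_0.$$

*Proof.* Say that level $j$ *splits* $u,v$ if $\|\Phi_j(u)-\Phi_j(v)\|=r_j$. Let $r(u,v)$ be the largest radius of such a level, or $r_0$ if there is none. Define

$$\Lambda=\max_{u\ne v}\frac{d(u,v)}{\zeta\, r(u,v)}.$$

Fix a pair with $d(u,v)\ge\zeta r_0$, since other pairs contribute less than 1. Let $j^*\le D$ be the largest level with $\zeta r_{j^*}\le d(u,v)$. Then $d(u,v)<2\zeta r_{j^*}$.

Suppose the pair's ratio exceeds $2^i$ for an integer $i\ge1$. Then $j^*\ge i$, and the $i$ levels $j^*-i+1,\dots,j^*$ all fail to split the pair. By Lemma 1, they fail independently, each with probability at most $(7/8)^q\le(2n)^{-2}$. Hence

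$$\Pr[\Lambda>2^i]\le n^2(2n)^{-2i}\le4^{-i},\qquad \mathbb E\Lambda\le2+\sum_{i\ge1}2^i4^{-i}=3.$$

If level $j$ splits $u,v$, then $\|y_{u,j}-y_{v,j}\|\ge7r_j/8-2\Xi$, so $\ell(u,v)\ge r_j/2-2\Xi$. Since also $\ell(u,v)\ge r_0$, in all cases

$$r(u,v)\le2\ell(u,v)+4\Xi\le(2s/r_0)\,\ell(u,v).$$

Thus $d\le\kappa\ell$ on every edge. Summing along a shortest path finishes the proof. □

For the analysis, fix an optimal matching $t\mapsto w_t$. If the server assigns $t$ to $a(t)$, write

$$B=\sum_t\delta(p(t),w_t),\qquad C=\sum_t\delta(p(t),a(t)).$$

By (4), $B\le2\,\mathrm{OPT}+ks$.

Let $\mathcal G$ reveal the markers and all noise, except that for each task $t$ it reveals $\xi^t$ and $\hat\xi^{w_t}$ only as an unordered pair. Then $\mathcal G$ determines $\operatorname{gap}$, $\delta$, $s$ and $\kappa$. Given $\mathcal G$, the $k$ pairs are ordered by independent fair coins, independently of the arrival order.

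**Lemma 4.** *Suppose $\mathbb E[C\mid\mathcal G]\le\alpha\,\mathrm{OPT}+\beta ks$ for numbers $\alpha,\beta\ge1$. Then*

$$\mathbb E[\mathrm{ALG}]=O(\zeta)\,(\alpha\,\mathrm{OPT}+\beta k\log n/\epsilon).$$

*Proof.* Lemma 3 gives $d(t,a(t))\le d(t,w_t)+\kappa\,\delta(w_t,a(t))$, so $\mathrm{ALG}\le\mathrm{OPT}+\kappa(B+C)$. Since $\Lambda$ and $s$ are independent, Lemma 2 gives $\mathbb E\kappa=O(\zeta)$ and $\mathbb E[\kappa s]=O(\zeta r_0)$. Now condition on $\mathcal G$ and use $r_0=O(\log n/\epsilon)$. □

### E. Effectiveness of Task Assignment

**Robust Matching.** We use Raghvendra's algorithm RM [4], which serves requests from a set $F$ of points. It maintains an auxiliary matching $M$ of the past requests. The *net cost* of an augmenting path is twice the length of its edges outside $M$, minus the length of its edges in $M$. For a new request, RM augments along a path of least net cost and assigns the request to the free endpoint. We include the part of its analysis that we need.

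**Lemma 5** (after [4]). *Let $m$ requests arrive in random order, and suppose they can be matched into $F$ at cost $L$. The expected cost of RM on the first $i$ requests is at most $4L\sum_{j=m-i+1}^m1/j$.*

*Proof.* Let $A^+$ and $A^-$ be the total lengths added to and removed from $M$ in these steps. Then $A^-\le A^+$. By the triangle inequality, RM pays at most

$$A^++A^-\le2(2A^+-A^-),$$

which is twice the sum of the net costs.

Suppose $j$ requests remain. The symmetric difference of $M$ and the matching of cost $L$ contains disjoint augmenting paths, one from each remaining request. Their net costs sum to at most $2L$. The next request therefore has conditional expected net cost at most $2L/j$. □

**Theorem 2.** *For $n\ge k\ge2$ and random arrival order, running RM on the proxies in $(W,\delta)$ gives*

$$\mathbb E[\mathrm{ALG}]=O(\zeta\log k)\,(\mathrm{OPT}+k\log n/\epsilon).$$

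*Proof.* Fix the markers and all noise, and apply Lemma 5 with $L=B$. Then apply Lemma 4 with $\alpha,\beta=O(\log k)$. □

**Correcting the Noise.** In Theorem 2, the online factor $\log k$ multiplies the noise. We now remove that loss when $n=k$.

When $m$ tasks remain, let $G_m$ be the set of their optimal partners $w_t$. The server estimates $G_m$ by subtracting the reports of past tasks from those of all workers. Most of the noise cancels.

For $F,G\subseteq W$ of equal size, let $\operatorname{EMD}(F,G)$ be the least $\delta$-cost of a bijection between them. Write $f(F)=\sum_{w\in F}f(w)$. By Kantorovich–Rubinstein duality,

$$\operatorname{EMD}(F,G)=\max\{f(F)-f(G): f\text{ is 1-Lipschitz on }(W,\delta)\}.$$

Let $\mathcal F_m$ contain one maximizer for each ordered pair of $m$-subsets, chosen by a fixed rule. Then $|\mathcal F_m|\le(ek/m)^{2m}$. Extend each $f\in\mathcal F_m$ to reports by

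$$\bar f(z)=\min_w\big(f(w)+\operatorname{gap}(z,w)\big).$$

This extension is 1-Lipschitz in $z$. By (2), $|\bar f(z)-f(w)|\le r_0+\operatorname{gap}(z,w)$. With (3), every drawn noise vector $\xi$ therefore satisfies

$$|\bar f(\Phi(w)+\xi)-f(w)|\le s.\tag{5}$$

The server uses a minimum-distance estimate in the style of Yatracos [8]:

$$S(f)=\sum_{w\in W}\bar f(\hat y_w)-\sum_{t\text{ arrived}}\bar f(z_t),\qquad F_m\in\operatorname*{arg\,min}_{F\subseteq W,\,|F|=m}\ \max_{f\in\mathcal F_m}|S(f)-f(F)|.\tag{6}$$

**Algorithm 1:** Assignment with corrections, for $n=k$.

```
m ← k
while m ≥ 1:
    compute F_m by (6); let U_m be the set of free workers
    ψ ← a bijection from F_m to U_m of least δ-cost
    start a new copy of RM on F_m
    for each of the next ⌈m/2⌉ tasks t:
        v(t) ← the point that RM chooses for request p(t)
        assign t to worker ψ(v(t))
    m ← ⌊m/2⌋
```

**Lemma 6.** *The error $\eta_m=\operatorname{EMD}(F_m,G_m)$ satisfies*

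$$\mathbb E[\eta_m\mid\mathcal G]\le2\,\mathrm{OPT}+12s\sqrt{km\ln(ek/m)}.$$

*Proof.* The family $\mathcal F_m$ contains a maximizer for $(F_m,G_m)$, and $G_m$ is a candidate in (6). Hence

$$\eta_m\le2\max_{f\in\mathcal F_m}|S(f)-f(G_m)|.$$

Since $n=k$, the workers outside $G_m$ are exactly the partners of the arrived tasks. Thus

$$\begin{aligned}S(f)-f(G_m)={}&\sum_{w\in G_m}\big[\bar f(\hat y_w)-f(w)\big]\\&+\sum_{t\text{ arrived}}\big[\bar f(\Phi(w_t)+\hat\xi^{w_t})-\bar f(\Phi(w_t)+\xi^t)\big]\\&+\sum_{t\text{ arrived}}\big[\bar f(\Phi(w_t)+\xi^t)-\bar f(\Phi(t)+\xi^t)\big].\end{aligned}$$

In absolute value, the first sum is at most $ms$ by (5). The third is at most OPT, because $\bar f$ and $\Phi$ are 1-Lipschitz.

Condition on $\mathcal G$ and the arrival order. The functions $\bar f$ are now fixed. The second sum has at most $k$ independent symmetric terms, each bounded by $2s$. By Hoeffding's lemma, the expected maximum of its absolute value over $\mathcal F_m$ is at most

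$$2s\sqrt{2k\ln(2|\mathcal F_m|)}\le5s\sqrt{km\ln(ek/m)}.$$

Finally, $m\le\sqrt{km\ln(ek/m)}$. □

**Theorem 3.** *For $n=k\ge2$ and random arrival order, Algorithm 1 gives*

$$\mathbb E[\mathrm{ALG}]=O(\zeta\log k)\,(\mathrm{OPT}+k/\epsilon).$$

*Hence $\mathrm{CR}(\mathcal X,k)=O(\zeta(\mathcal X)\log k)$ for every finite metric space.*

*Proof.* Consider the phase that starts with $m$ tasks remaining, and put $m'=\lfloor m/2\rfloor$. Let $C_m$ be the cost of RM in this phase. Let $B_m$ be the part of $B$ contributed by the $m$ remaining tasks.

Their proxies can be matched into $F_m$ at cost at most $B_m+\eta_m$. Given the markers, all noise and the earlier arrivals, their order is uniform. Since $\sum_{j=m'+1}^m1/j\le1$, Lemma 5 gives

$$\mathbb E[C_m\mid\mathcal G]\le4\,\mathbb E[B_m+\eta_m\mid\mathcal G].\tag{7}$$

Let $F'_m$ be the unused part of $F_m$. For every 1-Lipschitz $f$,

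$$\begin{aligned}f(F'_m)-f(G_{m'})&=f(F_m)-f(G_m)-\sum_{t\text{ in the phase}}\big[f(v(t))-f(w_t)\big]\\&\le\eta_m+C_m+B_m.\end{aligned}$$

Duality and the triangle inequality give, with $\eta_0=0$,

$$\operatorname{EMD}(F'_m,F_{m'})\le\eta_m+C_m+B_m+\eta_{m'}.\tag{8}$$

Let $Q_m$ be the sum of $\delta(v(t),\psi(v(t)))$ over the phase. Restricting $\psi$ to $F'_m$ shows that

$$\operatorname{EMD}(F_{m'},U_{m'})\le\operatorname{EMD}(F_m,U_m)-Q_m+\operatorname{EMD}(F'_m,F_{m'}).$$

Initially $F_k=U_k=W$. Summing over the phases and using (8), we get

$$C\le\sum_m(C_m+Q_m)\le\sum_m(2C_m+2\eta_m+B_m).$$

Averaged over the arrival order, $B_m$ equals $(m/k)B$, and the values of $m$ sum to at most $2k$. By (7),

$$\mathbb E[C\mid\mathcal G]\le10\sum_m\mathbb E[\eta_m\mid\mathcal G]+18(2\,\mathrm{OPT}+ks).$$

There are $O(\log k)$ phases. In phase $i=0,1,\dots$ we have $m\le k2^{-i}$, so

$$\sqrt{km\ln(ek/m)}\le k\sqrt{(i+1)2^{-i}}.$$

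These bounds sum to $O(k)$. By Lemma 6, we may apply Lemma 4 with $\alpha=O(\log k)$ and $\beta=O(1)$. □

**Complexity Analysis.** Given the reports, the rule of Theorem 2 runs in polynomial time [4]. Algorithm 1 enumerates subsets in (6) and takes time exponential in $k$.

## IV. Lower Bounds

The hard instances in Theorems 4–6 have $\mathrm{OPT}=0$. A larger coefficient on OPT therefore cannot avoid these bounds.

### A. Every Protocol Yields a Partition

**Theorem 4.** *Every finite metric space satisfies $\mathrm{CR}(\mathcal X,2)\ge\zeta(\mathcal X)/12800$, with interactive protocols allowed.*

*Proof.* Fix $R>\mathrm{CR}(\mathcal X,2)$ and $r>0$. Put $\epsilon=1/(3200r)$, and take an $\epsilon$-Geo-I protocol with ratio $R$. We construct an $(r,4R/\epsilon)$-spreading partition, which proves the theorem.

Write $\Pi_\sigma$ for the law of the transcript on input $\sigma\in V^4$, listing the two workers first.

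**Step 1: distant points affect the transcript.** Let $d(x,y)\ge4R/\epsilon$, and place a worker and a task at each of $x,y$. The wrong matching costs $2d(x,y)$, so it has probability at most $1/4$. The two arrival orders require different outputs. Their total variation distance therefore satisfies

$$\operatorname{TV}(\Pi_{xyxy},\Pi_{xyyx})\ge1/2.$$

**Step 2: one user simulates all four.** For laws with densities $g,g'$, define the affinity $A=\int\sqrt{gg'}$ and the Hellinger metric $H=\sqrt{1-A}$. Recall that $\operatorname{TV}\le\sqrt2H$ and $1-\operatorname{TV}\le A$. Put $\Pi_x=\Pi_{xxxx}$.

We use an inequality of Bar-Yossef et al. [9]. Let $\sigma\in\{x,y\}^4$, and obtain $\bar\sigma$ by exchanging $x$ and $y$. In (1), let $a(\cdot)$ be the product over the users that $\sigma$ places at $x$, and $b(\cdot)$ the product over the others. Then

$$A(\Pi_x,\Pi_\sigma)+A(\Pi_y,\Pi_{\bar\sigma})=\int\big(a(x)+a(y)\big)\sqrt{b(x)b(y)}\,d\mu\ge2A(\Pi_x,\Pi_y).$$

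Thus $H(\Pi_x,\Pi_\sigma)\le\sqrt2H(\Pi_x,\Pi_y)$. Applying this to both inputs of Step 1 gives $1/2\le4H(\Pi_x,\Pi_y)$. Hence $A(\Pi_x,\Pi_y)\le63/64$.

Let $\rho_x$ be the density of $\Pi_x^{\otimes100}$ with respect to $\nu=\mu^{\otimes100}$. Affinity is multiplicative, so

$$\operatorname{TV}(\rho_x,\rho_y)\ge1-(63/64)^{100}>3/4\quad\text{if }d(x,y)\ge4R/\epsilon.\tag{9}$$

By (1), $\ln\rho_x$ is Lipschitz in $x$ with constant $400\epsilon=1/(8r)$.

**Step 3: correlated sampling.** We use the Poisson representation of [10], with a padding argument like that of [11]. Draw $\tau_1,\tau_2,\dots$ independently from $\nu$. Independently, let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process. Partition $V$ according to the label

$$i(x)=\operatorname*{arg\,min}_i\ \Gamma_i/\rho_x(\tau_i).$$

By the mapping theorem, the pairs $(\tau_i,\Gamma_i/\rho_x(\tau_i))$ form a Poisson process with intensity $\rho_x\,d\nu\times dt$. In particular, $\tau_{i(x)}$ has density $\rho_x$. The coupling inequality and (9) give $\Pr[i(x)\ne i(y)]\ge3/4$ whenever $d(x,y)\ge4R/\epsilon$.

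The ratio of the smallest to the second smallest value of $\Gamma_i/\rho_x(\tau_i)$ is uniform on $[0,1]$. Moving within $B(x,r)$ changes each value by a factor of at most $e^{1/8}$. If the ratio is below $e^{-1/4}$, the whole ball therefore has label $i(x)$. This has probability $e^{-1/4}>3/4$. □

### B. Impact of the Number of Tasks

**Theorem 5.** *For every $\lambda\ge1$ and $k\ge2$, some finite space has $\zeta(\mathcal X)=\Theta(\lambda)$ and $\mathrm{CR}(\mathcal X,k)\ge\lambda\ln k/96$.*

*Proof.* Let $V=\{0,1\}^b$, and set $d(x,y)=1+\lambda|x-y|/b$ for $x\ne y$, where $|\cdot|$ is Hamming distance. We let $b\to\infty$ with $\lambda$ and $k$ fixed. The partitions of Example 1 show that $\zeta(\mathcal X)\le2+\lambda$.

Take $\epsilon=(\ln k)/8$ and any $\epsilon$-Geo-I protocol. Draw $x_1,\dots,x_k$ independently and uniformly, and place a worker and a task at each. The $j$-th arrival is at $x_{\pi(j)}$ for a uniform permutation $\pi$.

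Fix $\tau$, and let $f=\ln a_u(\tau,\cdot)$ for a task $u$. The function

$$\tilde f(x)=\min_y\big(f(y)+\epsilon\lambda|x-y|/b\big)$$

satisfies $f-\epsilon\le\tilde f\le f$ and changes by at most $\epsilon\lambda/b$ per bit. By McDiarmid's inequality, it is within $\epsilon/2$ of its mean except with probability $2e^{-b/(2\lambda^2)}$.

Call $(x_1,\dots,x_k,\tau)$ *good* if all pairwise distances are at least $\lambda/3$ and each task's $f$ varies by at most $2\epsilon$ on these points. If $\tau\sim\mu$ is independent of the points, this has probability $1-o(1)$. By (1), the true joint law has density at most $e^{2k\epsilon(1+\lambda)}$ with respect to that product law. This bound does not depend on $b$, so the true probability is also $1-o(1)$.

Condition on a good outcome. We finish with a swapping argument, as in [12]. Exchanging two values of $\pi$ changes its posterior probability by a factor of at most $e^{4\epsilon}=\sqrt k$. Each value of $\pi(j)$ thus has probability at most $k^{-1/2}$. So each task gets a wrong worker with probability at least $1-2^{-1/2}>1/4$.

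For large $b$, we obtain $\mathbb E[\mathrm{ALG}]\ge k\lambda/12$, and the ratio is at least $\lambda\epsilon/12$. Theorem 3 now implies $\zeta(\mathcal X)=\Omega(\lambda)$. □

The swapping argument also applies directly to $k$ distinct leaves of a star, where it forces an additive term $\Omega(k\log k/\epsilon)$ at this budget. On a star with more than $k$ leaves, the coefficient of OPT is $\Omega(\log k)$ even without privacy [13]. Both terms of Theorem 3 are therefore tight for the class of trees.

### C. Impact of Published Randomness

Call a protocol *fixed* if each user sends one message, independently of all others, from a distribution determined by its index and location.

**Theorem 6.** *There is a constant $c>0$ such that the following holds for all large $N$. On $N$ points at mutual distance 1, with two workers, two tasks and $\epsilon=c\sqrt{\ln N}$, every fixed $\epsilon$-Geo-I protocol has ratio at least $2\epsilon/5$.*

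*Proof.* We adapt the sampling argument of Babai and Kimmel [14]. Let $P(\sigma)$ be the probability that the first task gets the first worker on input $\sigma$. It is the expectation of a $[0,1]$-valued function $g$ of the four messages. Put $\gamma=1/100$.

**Step 1: few messages suffice.** Treat the users one at a time. For the current user, let $\rho_x\le e^\epsilon$ be the density of its message law at $x$ relative to its law at $o$. Let $g_\sigma(z)$ be the expectation of $g$ when it sends $z$.

Draw $K=O(e^{2\epsilon}\ln N)$ messages $z^1,\dots,z^K$ from its law at $o$. By Hoeffding's inequality and a union bound, some sample satisfies

$$\Big|\frac1K\sum_i\rho_x(z^i)g_\sigma(z^i)-P(\sigma)\Big|\le\gamma,\qquad\Big|\frac1K\sum_i\rho_x(z^i)-1\Big|\le\gamma$$

for all $N^4$ inputs $\sigma$, where $x$ is the user's location in $\sigma$. Let the user now send $z^i$ with probability proportional to $\rho_x(z^i)$. This changes each $P(\sigma)$ by at most $2\gamma$. After all four users, the change is at most $8\gamma$.

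**Step 2: few behaviors remain.** Fix a task and its location. By Hoeffding's inequality, some list of $J=O(\ln K)$ messages approximates the expectation of $g$ within $\gamma$, for all $K^3$ choices of the other three messages. Let each task send a uniform entry of its list. The total change in $P$ is now at most $10\gamma$.

Each location determines two lists, one for each task. The number of possible pairs is at most

$$K^{2J}=\exp\big(O((\epsilon+\ln\ln N)^2)\big)<N$$

for small $c$ and large $N$. Some $x\ne y$ therefore have the same pair. In the original protocol,

$$|P(xyxy)-P(xyyx)|\le20\gamma=1/5.$$

With a worker and a task at each of $x,y$, the protocol errs with probability at least $2/5$. Its expected cost is at least $4/5$, against a benchmark of $2/\epsilon$. □

### D. Summary of Results

Theorems 3 and 4 give, for every finite metric space,

$$\Omega(\zeta(\mathcal X))\le\mathrm{CR}(\mathcal X,k)\le O(\zeta(\mathcal X)\log k).$$

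TABLE I: Consequences for $N$-point spaces.

| Class | Worst-case $\zeta$ | Upper bound on CR |
|---|---|---|
| Trees and planar graphs | $\Theta(1)$ | $O(\log k)$ |
| $K_h$-minor-free graphs | $O(\log h)$ | $O(\log h\log k)$ |
| Subsets of $\ell_1$ | $\Theta(\sqrt{\log N})$ | $O(\sqrt{\log N}\log k)$ |
| All metrics | $\Theta(\log N)$ | $O(\log N\log k)$ |

The estimates of $\zeta$ follow from known geometry.

**Graphs.** Conroy and Filtser [15, Theorem 2], improving [16], prove the following for weighted $K_h$-minor-free graphs. For every $\Delta$ there is a random partition into cells of diameter at most $\Delta$ with

$$\Pr[B(x,\theta\Delta)\subseteq P(x)]\ge e^{-O(\theta\log h)}$$

for all $\theta$ below an absolute constant. This partition is $(\Omega(\Delta/\log h),2\Delta)$-spreading. Taking $h=5$ covers planar graphs, and $h=N+1$ covers all metrics.

**Subsets of $\ell_1$ or $\ell_2$.** For every $\Delta$ there are a radius $\rho=\Omega(\Delta/\sqrt{\log N})$ and a random set $Z$ with

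$$\Pr[y\in Z,\ d(x,Z)\ge\rho]\ge p_0\quad\text{whenever }d(x,y)\ge\Delta,$$

where $p_0>0$ is absolute ([5]; see also [17, Theorem 1]). Cut $V$ by comparing $d(\cdot,Z)$ with a uniform threshold in $(0,\rho)$. Each such pair is separated with probability at least $p_0$, and each ball of radius $r$ is cut with probability at most $2r/\rho$. The common refinement of $\lceil2/p_0\rceil$ independent cuts is $(p_0\rho/24,\Delta)$-spreading.

**Tightness.** Let $x,y$ be independent uniform points. Suppose that $\Pr[d(x,y)\ge\Delta]\ge1/2$ and that $\mathbb E|f(x)-f(y)|\le\omega$ for all 1-Lipschitz $f$. Lemma 1 with $r=\Delta/\zeta$ gives $\zeta\ge\Delta/(16\omega)$. On the Hamming cube $\{0,1\}^b$, take $\Delta=b/2$ and $\omega=\sqrt b$, by the Efron–Stein inequality. On a bounded-degree expander, take $\Delta=\Omega(\log N)$ and $\omega=O(1)$, by the spectral gap.

## V. Related Work

**Online Minimum Bipartite Matching.** Meyerson et al. [18] introduced the tree-based greedy approach used in [2]. Raghvendra [4] obtained the optimal $\Theta(\log k)$ ratio in random order without privacy. Our assignment rules call his algorithm. The correction step keeps its ratio from multiplying the noise.

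**Privacy-Preserving Task Assignment.** The closest work is [2], which defined the problem and proposed publishing a random structure. Wang et al. [19] later gave a graph-based approach.

Hu, Nguyen and Rahimian [12] study offline matching in $\mathbb R^b$, mainly with one side public. With a trusted server, they prove that the optimal excess cost is $\Theta(k\min\{b,\log k\}/\epsilon)$. Their local mechanisms have excess cost $O(k\min\{b,k\}/\epsilon)$. Our protocol is online and covers all finite metrics, but loses a factor on OPT. It does not settle their question about the optimal local excess cost.

**Geometry and Shared Randomness.** Boedihardjo, Strohmer and Vershynin [20] relate the accuracy of releasing one point to packing properties of the space. Example 1 and Theorem 3 show that matching can be much easier. Fernandes, Kawamoto and Murakami [21] combine locality-sensitive hashing with noise for private friend matching under angular distance. Public coins are also known to help in locally private distribution testing [22]. Theorem 4 is similar in spirit to the equivalence between sketching and embedding for norms [23].

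## VI. Conclusion

A server can match users that it cannot locate. For balanced instances in random order, the best private ratio over all budgets is the spreading constant of the space, up to a factor $O(\log k)$ that is sometimes necessary. Published random partitions achieve this bound, and every protocol can be converted back into such partitions. We leave open whether Theorem 3 can be achieved in polynomial time, and whether its correction step extends to surplus workers.
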